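# Lower Bounds for Deterministic Pivoting in the Cholesky and LU Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard pivoting strategies for the Cholesky factorization can produce an exponentially ill-conditioned triangular factor $L$. For this reason, the direction of negative curvature obtained from a partial Cholesky factorization has only an exponentially weak guarantee.

We show that no inexpensive deterministic choice of pivots avoids this difficulty. We consider deterministic strategies that work in exact arithmetic, decide by the signs of polynomials, and never withdraw a pivot. Suppose that the polynomials have degree at most $q$ in the Schur complement, where $n$ is large and $q\le cn$ for an absolute constant $c$. Then some positive-definite matrix of order $n$ gives
$$\log\kappa(L)\ \ge\ c\,\frac nq\,\log\Big(2+\frac{q}{\log n}\Big).$$
This is sharp up to a constant factor if $q$ is bounded or $q\ge\log^2n$. If $q=1$, or if the multipliers are bounded, the same bound holds for the loss of curvature along the direction of Forsgren, Gill and Murray. Whatever its degree, a strategy of this kind that guarantees a polynomial bound on $\kappa(L)$ must spend $\Omega(n^\omega)$ arithmetic operations on choosing pivots, where $\omega$ is the exponent of matrix multiplication.

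The same lower bound, sharp in the same ranges, holds for the growth factor of Gaussian elimination under every deterministic row pivoting rule that sees only $q-1$ columns beyond the current one.

**Keywords:** Cholesky factorization, pivoting, negative curvature, rank-revealing factorization, growth factor, lower bound

## 1. Introduction

We consider the factorization $H=LBL^T$ of a symmetric matrix of order $n$, where $L$ is a row-permuted unit lower-triangular matrix. If $L$ is well conditioned, then $B$ gives reliable information about the eigenvalues of $H$. Modified Newton methods use this information to compute directions of negative curvature and positive-definite modifications of the Hessian (see, e.g., Moré and Sorensen [MS79], Cheng and Higham [CH98]).

Forsgren, Gill and Murray [FGM93] obtain a direction of negative curvature from a *partial* Cholesky factorization whose pivot search costs only $O(n^2)$ operations. Their guarantee deteriorates exponentially with $n$, and they give a matrix on which this occurs. They also observe that a strategy that examines the whole Schur complement can deal with that matrix. This raises the question of whether a better strategy could give a polynomial guarantee while keeping the cost of the search negligible.

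The question arises for other factorizations as well. Partial pivoting in Gaussian elimination can give growth $2^{n-1}$ (Wilkinson [Wil61]). Column pivoting in the QR factorization (Businger and Golub [BG65]) fails on a matrix of Kahan [Kah66], and so does diagonal pivoting in the Cholesky factorization (Higham [Hig90]). Chandrasekaran and Ipsen [CI94] give exponential examples for several more elaborate greedy strategies. On the other hand, Damle [Dam26] shows that the greedy strategy of Bischof and Stewart succeeds for matrices with orthonormal rows. Shah and Urschel [SU26] determine the worst-case behavior of several classical rules, and show that every nonsingular matrix has a row order with polynomial growth. Khabou *et al.* [KDGG13] choose $q$ pivots at a time and obtain a growth bound whose dependence on $n$ is roughly $q^{n/q}$.

The exponential lower bounds known to us each concern particular rules. The purpose of this paper is to prove lower bounds for all deterministic rules at once. In Section 2 we associate with a strategy a number called its *depth*, and construct a matrix that defeats any strategy of small depth. In Section 3 we derive the trade-off between depth and accuracy, and deduce that a polynomial guarantee makes the pivot search as expensive as matrix multiplication.

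Arithmetic is exact and logarithms are natural. The symbol $\|\cdot\|$ denotes the two-norm, and $\kappa(L)=\|L\|\,\|L^{-1}\|$. The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_n$. For an index set $X$, the matrix $U_X$ consists of the rows of $U$ indexed by $X$. We write
$$\gamma(n,q)=\frac nq\log\Big(2+\frac q{\log n}\Big),$$
which is a decreasing function of $q$.

## 2. Pivoting strategies

After $k$ steps of the Cholesky factorization with pivot indices $i_1,\dots,i_k$, we have
$$H=\sum_{j=1}^k\beta_j\,l_jl_j^T+\Sigma_k. \tag{2.1}$$
Here $\beta_j>0$ is the $j$th pivot. The column $l_j$ of $L$ has a one in position $i_j$ and zeros in positions $i_1,\dots,i_{j-1}$. Its other elements are the *multipliers* of step $j$. The matrix $\Sigma_k$ vanishes in the pivot rows and columns, and its remaining block is the Schur complement $B_2$. If the pivot indices are listed first, then
$$W_k=H_{21}H_{11}^{-1}=L_{21}L_{11}^{-1},\qquad Y=\begin{pmatrix}-W_k^T\\ I\end{pmatrix},\qquad B_2=Y^THY. \tag{2.2}$$

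When the factorization stops early, the direction $d$ of [FGM93, Lemma 2.4] is defined from an element of $B_2$ of largest magnitude. If that element is on the diagonal, then $d$ is a multiple of the corresponding column of $Y$. Only this case will occur below.

A *test* is a nonzero real polynomial in the pivots, the multipliers and the elements of the current Schur complement, all regarded as independent variables. A *strategy* for matrices of order $n$ is a finite decision tree. Each node either branches on the sign of a test, takes a specified index as the next pivot, or stops. Pivots must be positive and are never withdrawn. There is no limit on the number of tests.

The *depth* of a strategy is the least $q\ge1$ such that every test remains a nonzero polynomial after the substitution $B_2=FF^T$, where $F$ is a matrix of variables with $q$ columns.

The depth can be bounded in terms of degree or in terms of cost. We say that a strategy has *cost* at most $s$ if, during the entire factorization, it performs at most $s$ additions, subtractions, multiplications and divisions. Comparisons and real constants are free. The elements of $H$, of the factors, and of all Schur complements formed so far are also supplied free. The tests of such a strategy are the numerators and denominators of the rational functions whose signs it examines.

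**Lemma 2.1.** *(a) If every test has degree at most $q$ in the elements of $B_2$, where $q\ge1$, then the depth is at most $q$.*

*(b) A strategy of cost at most $s$ has depth at most $C(s+1)^{1/\omega}$, where $C$ is an absolute constant and $\omega$ is the exponent of matrix multiplication over $\mathbb C$.*

**Proof.** Fix values of the pivots and multipliers for which a given test is a nonzero polynomial $f$ in $B_2$.

For part (a), let $e\le q$ be the degree of $f$. The case $e=0$ is trivial. Otherwise put $B_2=\sum_{i=1}^et_iv_iv_i^T$. The coefficient of $t_1\cdots t_e$ is $e!$ times the symmetric multilinear form of the leading homogeneous part of $f$, evaluated at $v_1v_1^T,\dots,v_ev_e^T$. The matrices $vv^T$ span the symmetric matrices, so this coefficient is nonzero for some $v_1,\dots,v_e$. Hence $f(B_2)\neq0$ for some $t\ge0$.

For part (b) we use a theorem of Andrews [And22]. In characteristic zero, every nonzero polynomial in the ideal generated by the $p\times p$ minors of a matrix of variables requires at least $\frac16\underline R(\lfloor p/4\rfloor)$ multiplications, even if linear operations are free. Here $\underline R(m)$ is the border rank of $m\times m$ matrix multiplication, and $\underline R(m)\ge m^\omega$ (Bini [Bin80]).

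By (2.1), every quantity supplied free is an affine function of $B_2$. An operation on fractions needs at most three multiplications of numerators and denominators. Hence $f$ can be computed with $3(s+1)$ multiplications.

If the depth exceeds $q$, we may choose the test so that $f(FF^T)$ is identically zero for $F$ with $q$ columns. The identity also holds for complex $F$, so $f$ vanishes on all complex symmetric matrices of rank at most $q$. The nonzero polynomial $f(X+X^T)$ therefore vanishes whenever $X$ has rank at most $\lfloor q/2\rfloor$. Determinantal ideals are radical, so it lies in the ideal of the minors of order $\lfloor q/2\rfloor+1$. It follows that $18(s+1)\ge\lfloor q/8\rfloor^\omega$. ∎

The strategy of [FGM93] has depth one, as do the variants in Section 4 of that paper. So do Businger–Golub and Bischof–Stewart pivoting, when expressed in terms of the Gram matrix. A strategy that compares principal minors of $B_2$ of order $q$ has depth at most $q$. Note that part (a) allows any polynomial dependence on the factors already computed.

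We shall construct $H$ close to $AA^T$, where the columns of $A$ decrease rapidly in size. On such a matrix, a strategy of depth $q$ can see only the next $q$ columns of $A$. The main task is to choose these columns so that *every* choice of pivots is bad.

Our columns are random. This is suggested by the result of Viswanath and Trefethen [VT98] that random triangular matrices are exponentially ill conditioned. The new difficulty is that each pivot is selected after its column has been seen. We overcome it by following the volume spanned by many auxiliary columns.

### 2.1. Construction of a single column

Let $U$ be an $m\times h$ matrix whose $h\times h$ minors are all nonzero. Define $\Phi(U)$ as the average of $\log|\det U_X|$ over all sets $X$ of $h$ rows. The following lemma gives a column whose elimination increases $\Phi$, wherever the pivot is taken.

**Lemma 2.2.** *Let $h=3000$ and $m\ge10^6$, and let $U$ have rows $u_1,\dots,u_m$ and nonzero $h\times h$ minors. There is a vector $v\in\mathbb R^m$, with no zero element, such that for every $p$ the matrix $U^{(p)}$ with rows*
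$$u_j-(v_j/v_p)\,u_p,\qquad j\ne p,$$
*has nonzero $h\times h$ minors and satisfies $\Phi(U^{(p)})\ge\Phi(U)+1$.*

**Proof.** Let $\phi_j$ be the average of $\log|\det U_X|$ over the sets $X$ that contain $j$. The average of the $\phi_j$ is $\Phi(U)$. Put
$$v_j=\sigma_j\xi_j,\qquad \log\sigma_j=\frac{m-1}{m}\,\phi_j,$$
where the $\xi_j$ are independent and uniform on $[-1,1]$.

Fix $p$, and let $X$ be a set of $h$ rows not containing $p$. By multilinearity,
$$v_p\det U^{(p)}_X=v_p\det U_X+\sum_{j\in X}\pm\, v_j\det U_{X-j+p}. \tag{2.3}$$
Define $\alpha_X>0$ and $\zeta_X$ by
$$\alpha_X^2=\sum_{j\in X}\sigma_j^2(\det U_{X-j+p})^2,\qquad \zeta_X=\frac{v_p\det U_X^{(p)}}{\alpha_X}.$$
Almost surely, every $v_j$ and every $\zeta_X$ is nonzero. The arithmetic-geometric mean inequality and the bound $|v_p|\le\sigma_p$ give
$$\log|\det U_X^{(p)}|\ \ge\ \log|\zeta_X|+\tfrac12\log h+\frac1h\sum_{j\in X}\big(\log\sigma_j+\log|\det U_{X-j+p}|\big)-\log\sigma_p .$$

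Now average over $X$. The terms $\log\sigma_j$ contribute $\Phi(U)-\phi_p/m$, and the terms $\log|\det U_{X-j+p}|$ contribute $\phi_p$. The choice of $\sigma_p$ cancels the dependence on $\phi_p$, so that
$$\Phi(U^{(p)})\ \ge\ \Phi(U)+\tfrac12\log h+\Lambda_p, \tag{2.4}$$
where $\Lambda_p$ is the average of $\log|\zeta_X|$.

It remains to bound $\Lambda_p$ for all $p$ simultaneously. Condition on $\xi_p$. By (2.3), $\zeta_X$ is a constant plus $\sum_{j\in X}\theta_j\xi_j$, where $\|\theta\|=1$. Every hyperplane section of a cube of side one has volume at most $\sqrt2$ (Ball [Bal86]), so the density of $\zeta_X$ is at most one. Consequently,
$$\mathrm E\,|\zeta_X|^{-1/2}\le\int_{-1/2}^{1/2}|x|^{-1/2}\,dx<3 .$$

The variables $\zeta_X$ that belong to disjoint sets are conditionally independent. Let $g=\lfloor(m-1)/h\rfloor$. As in Hoeffding [Hoe63], write $\Lambda_p$ as the average of $\frac1g\sum_{i}\log|\zeta_{X_i}|$ over all families of $g$ disjoint sets. Jensen's inequality then gives $\mathrm E\exp(-g\Lambda_p/2)\le3^g$, and hence
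$$\Pr\{\Lambda_p\le-3\}\le(3e^{-3/2})^g<0.67^{\,g}.$$
Since $m\cdot0.67^{\,g}<1$ for $m\ge10^6$, some $v$ has $\Lambda_p>-3$ for every $p$. The result follows from (2.4) and the inequality $\frac12\log3000>4$. ∎

### 2.2. Construction of a panel

When $q$ is large, more is gained by constructing $q$ columns at a time. For a matrix $U$ with at least $q$ rows, define
$$\Psi(U)=\min_{|T|=q}\det(U_T^TU_T).$$

**Lemma 2.3.** *Let $2q\le m\le n$, and assume that $x=q/\log n\ge2^{24}$. Put $h=\lceil3\sqrt{q\log n}\,\rceil$.*

*(a) There is an $m\times h$ matrix $Z$ with $\Psi(Z)\ge1$ and $\|Z\|\le n$.*

*(b) Let $U$ be $m\times h$ with $\Psi(U)>0$. There is an $m\times q$ matrix $V$, all of whose square submatrices are nonsingular, such that for every set $S$ of $q$ rows,*
$$\Psi\big(U_{S^c}-V_{S^c}V_S^{-1}U_S\big)\ \ge\ x^{h/4}\,\Psi(U).$$

**Proof.** Note that $h\le4q/\sqrt x\le q/6$ and $e^{-h^2/2}\le n^{-4q}$.

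First, let $F$ be a fixed $q\times h$ matrix, and let $G$ have independent standard normal elements. The determinant of $(F+G)^T(F+G)$ is the product of the squared distances of the columns from the spans of their predecessors. Given its predecessors, each squared distance is a noncentral chi-squared variable with $\mu\ge q-h$ degrees of freedom. Its moment of order $-h$ is at most that of the central variable, which is
$$\frac1{(\mu-2)(\mu-4)\cdots(\mu-2h)}\le(q/2)^{-h}.$$
Markov's inequality therefore gives
$$\Pr\big\{\det\big((F+G)^T(F+G)\big)\le(q/4)^h\big\}\le2^{-h^2}\le n^{-4q}. \tag{2.5}$$

For part (a), take $Z$ with standard normal elements. By (2.5), the probability that $\Psi(Z)<1$ is at most $n^{-3q}$. The probability that $\|Z\|_F>n$ is at most $mh/n^2\le1/12$. Hence a suitable $Z$ exists.

For part (b), take $V$ with standard normal elements, and fix disjoint sets $S$ and $T$ of $q$ rows. Form the thin QR factorizations $U_S=QR$ and $V_S^{-1}U_S=\bar Q\bar R$. Then
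$$(\det\bar R)^2=(\det R)^2\,\det\big(Q^T(V_SV_S^T)^{-1}Q\big).$$
By rotational invariance, the distribution of the last factor may be computed with $Q$ equal to the first $h$ columns of the identity. The inverse of $Q^T(V_SV_S^T)^{-1}Q$ is then the Gram matrix of the first $h$ rows of $V_S$, projected onto the orthogonal complement of the other rows. Thus it is distributed as the Gram matrix of an $h\times h$ standard normal matrix.

The trace of this Gram matrix is chi-squared with $h^2$ degrees of freedom. It exceeds $4h^2$ with probability at most $(4e^{-3})^{h^2/2}\le n^{-4q}$. Outside this event the determinant is at most $(4h)^h$, and so
$$(\det\bar R)^2\ge(4h)^{-h}\,\Psi(U).$$

The rows of the new matrix indexed by $T$ are $(U_T\bar R^{-1}-V_T\bar Q)\bar R$. Given $V_S$, the matrix $V_T\bar Q$ is standard normal. By (2.5), the Gram determinant of these rows is at least $(q/16h)^h\,\Psi(U)$, except with total probability $2n^{-4q}$.

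There are at most $n^{2q}$ pairs $(S,T)$, so with positive probability this bound holds for all of them. The square submatrices of $V$ are almost surely nonsingular. Finally, $q/(16h)\ge\sqrt x/64\ge x^{1/4}$. ∎

### 2.3. Construction of the matrix

A *scheme* of length $r$ assigns a vector $a_j\in\mathbb R^n$ to each $j\le r$ and each sequence of $\max\{j-q,0\}$ distinct indices. A sequence $\pi=(i_1,\dots,i_r)$ of distinct indices then defines a matrix $A(\pi)=(a_1\ \cdots\ a_r)$, in which $a_j$ depends only on $i_1,\dots,i_{j-q}$.

Apply Gaussian elimination to $A(\pi)$ with pivot rows $i_1,\dots,i_r$. Partition the first $k$ columns into the pivot rows $A_1$ and the other rows $A_2$, and put $W_k(\pi)=A_2A_1^{-1}$. This matrix depends only on the pivot rows and the span of the first $k$ columns. Its last column contains the multipliers of step $k$. The first $k$ steps transform any additional columns $Z$ into $Z_2-W_k(\pi)Z_1$.

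**Lemma 2.4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le q\le cn$, and put $K=e^{c\gamma(n,q)}$. Let $M>0$, and let $\mathbb F$ be a countable subfield of $\mathbb R$. Then there is a scheme of length $r$, with $q\le r\le n/4$, and a class of sequences called regular, such that:*

*(a) the elements of each $A(\pi)$ are algebraically independent over $\mathbb F$;*

*(b) if $\pi$ is regular, then $\|W_r(\pi)\|>nK$;*

*(c) if $\pi$ is not regular, then some multiplier exceeds $M$ in magnitude;*

*(d) a regular sequence is determined by its first $r-q+1$ terms, and if $q=1$ every sequence is regular.*

**Proof.** Let $x=q/\log n$. Put $b=1$ if $x<2^{24}$, and $b=q$ otherwise. We take $c\le1/8$, so that $t=\lfloor n/(8q)\rfloor\ge n/(16q)$.

The scheme has $t$ rounds. Each consists of $b$ *active* columns followed by $q-1$ *idle* columns, so that $r=t(b+q-1)$. Reserve one row for each idle column, and let that column be the corresponding unit vector. The other rows are called active. A sequence is regular if it takes an active row for each active column, and the reserved row for each idle column. This gives (d). Along a regular sequence, at least $3n/4$ active rows remain unused.

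We follow an auxiliary matrix $Z$ that vanishes on the reserved rows. If $b=q$, its active rows are given by Lemma 2.3(a). If $b=1$, they form the Vandermonde matrix with $h=3000$ columns and nodes $j/n$, for which $\Phi\ge-h^2\log n$. In both cases $\|Z\|\le n$.

At the start of a round, let $U$ be the transformed $Z$, restricted to the unused active rows. Define the active columns of the round on these rows by Lemma 2.2 or Lemma 2.3(b), and let them vanish elsewhere. They are unchanged by the earlier elimination steps, because they vanish on all earlier pivot rows. The idle steps do not change $U$.

An active column therefore depends only on the active pivots of earlier rounds. These precede it by at least $q$ positions, as the definition of a scheme requires. Vectors assigned to sequences that are not the beginning of a regular sequence may be chosen arbitrarily.

Let $\pi$ be regular. All its pivot elements are nonzero. The final matrix $U$ satisfies
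$$\|U\|\ge e^{t/h}n^{-h}\quad\text{if } b=1,\qquad\qquad \|U\|\ge x^{t/8}\quad\text{if } b=q.$$
Since $\|U\|\le(1+\|W_r(\pi)\|)\|Z\|$, both cases give
$$1+\|W_r(\pi)\|\ \ge\ n^{-3001}e^{c_1\gamma(n,q)},\qquad c_1=10^{-6}.$$
For $q\le cn$ and $n$ large we have $\gamma(n,q)\ge(\log n)/(2c)$. Choose $c\le c_1/2$ so small that this implies $c_1\gamma(n,q)/2\ge3003\log n$. Then $1+\|W_r(\pi)\|\ge n^2K$, which gives (b).

If $\pi$ is not regular, consider its first irregular step. The earlier pivot elements are nonzero and the reduced column is nonzero, but the pivot element is zero.

Finally, perturb the finitely many vectors of the scheme so that all their elements are algebraically independent over $\mathbb F$. This gives (a) and makes every pivot element nonzero. By continuity, a sufficiently small perturbation preserves (b) and gives (c). ∎

The constants $c$ and $n_0$ are fixed from now on. The next lemma transfers the construction to the Cholesky factorization.

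**Lemma 2.5.** *Let $n$, $q$, $K$ and $M$ be as in Lemma 2.4, and consider a strategy of depth at most $q$. There are an $n\times r$ matrix $A$ with algebraically independent elements, where $r\le n/4$, and a set $S$ of $r$ indices, such that one of the following occurs for every symmetric $H$ sufficiently close to $AA^T$:*

*(i) the strategy stops after fewer than $r$ steps;*

*(ii) $q>1$, and some multiplier exceeds $M$ in magnitude;*

*(iii) the first $r$ pivot indices form the set $S$, and $\|W_r\|>nK$.*

**Proof.** Apply Lemma 2.4 with $\mathbb F$ generated by the coefficients of the tests. Put $H_j(\pi)=\sum_{i\le j}a_ia_i^T$, and factorize this matrix with the pivots of $\pi$. By part (a) of that lemma, its first $j$ pivots are positive. We need two observations.

First, the matrix $W_k$ of (2.2), formed from $H_k(\pi)$, equals $W_k(\pi)$. Parts (b) and (c) of Lemma 2.4 are therefore strict inequalities for the Cholesky factors of the matrices $H_k(\pi)$.

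Second, suppose that $k+q\le r$, and consider a test used after the pivots $i_1,\dots,i_k$. Its value at $H_{k+q}(\pi)$ is a rational function of $a_1,\dots,a_{k+q}$ with coefficients in $\mathbb F$. By (2.1), suitable values of these vectors produce any positive pivots, any multipliers, and any Schur complement $FF^T$ with $F$ of $q$ columns. The definition of depth shows that the rational function is not identically zero. By algebraic independence, the test is nonzero at $H_{k+q}(\pi)$.

We now have finitely many strict inequalities, each holding at one of the matrices $H_j(\pi)$. For $j=2,\dots,r$ in turn, multiply all the vectors $a_j$ by a small positive rational number. This preserves the conclusions of Lemma 2.4, and hence both observations. By continuity, the number can be chosen so that all the inequalities established for $H_1(\pi),\dots,H_{j-1}(\pi)$ also hold for $H_j(\pi)$.

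After this scaling, the tests that follow $k\le r-q$ steps have the same signs at $H_r(\pi)$ as at $H_{k+q}(\pi)$. The latter matrix depends only on $i_1,\dots,i_k$. We may therefore define indices recursively. For $k=0,\dots,r-q$, let $i_{k+1}$ be the index selected by the strategy when its tests have these signs. If the strategy stops, choose the remaining indices arbitrarily.

All sequences $\pi$ that begin with $i_1,\dots,i_{r-q+1}$ give the same matrix $A=A(\pi)$, and at most one of them is regular. Let $S$ be the index set of that sequence, or any set of $r$ indices if there is none.

For $H$ close to $AA^T$, all the strict inequalities persist. The strategy therefore either stops before completing $r$ steps or follows one of these sequences. The regular sequence gives (iii), and the others give (ii). ∎

## 3. Theoretical results

The main result is stated in the following theorem. Part (a) shows that a strategy of small depth can neither keep $L$ well conditioned nor reveal the eigenvalues of $H$. Part (b) concerns the direction of negative curvature.

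**Theorem 3.1.** *Let $n\ge n_0$ and $1\le q\le cn$, and put $K=e^{c\gamma(n,q)}$. Consider any strategy of depth at most $q$ for matrices of order $n$.*

*(a) Assume that the strategy completes the factorization of every positive-definite matrix. Then there is a positive-definite $H$ for which $\kappa(L)\ge K$, and for which some $k$ satisfies*
$$\|\Sigma_{k-1}\|\ge K\lambda_k\qquad\text{or}\qquad\beta_k\le\lambda_k/K .$$

*(b) Assume that $q=1$, or that the multipliers are bounded by a number depending only on $n$. Then there is an indefinite $H$ for which the direction $d$ of [FGM93, Lemma 2.4] satisfies*
$$\frac{d^THd}{d^Td}\ \ge\ \frac{\lambda_{\min}(H)}{K}.$$

**Proof.** For part (a), apply Lemma 2.5 with $M=K$, and take $H=AA^T+\tau I$ for small $\tau>0$. Case (i) is excluded by assumption.

In case (ii), suppose that the large multiplier occurs at step $k$. Then $\kappa(L)\ge\|L\|\ge K$. Since $\Sigma_{k-1}\succeq\beta_kl_kl_k^T$, we also have $\|\Sigma_{k-1}\|\ge K^2\beta_k$, which implies one of the two stated inequalities.

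In case (iii), $\kappa(L)\ge\|L_{21}L_{11}^{-1}\|\ge K$. Moreover, $B_2=Y^THY\succeq\tau Y^TY$ and $\lambda_{r+1}=\tau$. Hence $\|\Sigma_r\|\ge K\lambda_{r+1}$.

For part (b), apply Lemma 2.5 with $M$ equal to the bound on the multipliers, or with $M=1$ if $q=1$. This excludes case (ii). Let $j\notin S$ index a longest row of $A_{S^c}A_S^{-1}$. Let $N$ be the diagonal matrix with zeros on $S$, a two in position $j$, and ones elsewhere. Take $H=AA^T-\tau N$ for small $\tau>0$.

Since $n-r>r$, some nonzero vector supported on $S^c$ is annihilated by $A^T$. Therefore $\lambda_{\min}(H)\le-\tau$.

Consider case (i). After fewer than $r$ steps, a Schur complement of $AA^T$ is positive semidefinite. Its diagonal elements are positive and distinct, by algebraic independence. Its unique element of largest magnitude is thus a positive diagonal element. For small $\tau$ the same is true of every such Schur complement of $H$, and so $d^THd>0$.

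In case (iii), the Schur complement after $r$ steps is $-\tau(I+e_je_j^T)$. It has no positive pivot, so the strategy stops, and $d$ is a multiple of the column of $Y$ indexed by $j$. Since $W_r=A_{S^c}A_S^{-1}$, this column has squared norm at least $\|W_r\|^2/n>nK^2$. Consequently,
$$\frac{d^THd}{d^Td}\ \ge\ -\frac{2\tau}{nK^2}\ \ge\ \frac{\lambda_{\min}(H)}K. \qquad ∎$$

In particular, every strategy of depth one loses a factor $e^{\Omega(n)}$, even if it examines the whole Schur complement at every step. The theorem also determines a minimum price for a polynomial guarantee.

**Corollary 3.2.** *Fix $a\ge1$, and let $n$ be sufficiently large. Suppose that a strategy factorizes every positive-definite matrix of order $n$ with $\kappa(L)\le n^a$. Then its depth exceeds $cn/(2a)$, and its cost is at least $c'(n/a)^\omega$, where $c'>0$ is an absolute constant.*

*The same conclusions hold for a strategy with bounded multipliers whose direction $d$ satisfies $d^THd/d^Td\le n^{-a}\lambda_{\min}(H)$ for every indefinite $H$.*

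**Proof.** Put $q=\lfloor cn/(2a)\rfloor$. For large $n$ we have $\log(2+q/\log n)>\frac12\log n$, and hence $K>n^a$. By Theorem 3.1, the depth exceeds $q$. The bound on the cost follows from Lemma 2.1(b). ∎

The following theorem shows that the exponent in the bound on $\kappa(L)$ has the correct order when $q$ is bounded or $q\ge\log^2n$.

**Theorem 3.3.** *For $1\le q\le n$, there is a strategy whose tests have degree at most $q$ and which gives*
$$\log\kappa(L)\le C\,\frac nq\log(1+q)$$
*for every positive-definite matrix of order $n$. Here $C$ is an absolute constant.*

**Proof.** Choose the pivots in panels of $q$, the last panel possibly being smaller. At the start of a panel, select a set $T$ that maximizes the corresponding principal minor of $B_2$. Order $T$ so that every element of each matrix $W_k$ formed within this principal submatrix is at most $2q^3$ in magnitude. Such an order exists by Lemma A.2. By Cramer's rule, both choices can be made by comparing minors of order at most $q$.

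In a positive-definite matrix, the square of the minor with rows $T$ and columns $T'$ is at most the product of the two principal minors. Hence the coefficients used to eliminate the whole panel are at most one in magnitude. A panel therefore increases the largest column norm of $Y$ by a factor of at most $1+q$.

Each row of $L^{-1}$ is the column of $Y$ belonging to the pivot at that step. Its norm is at most $1+2q^4$ times the largest column norm at the start of the panel. Thus
$$\|L^{-1}\|\le\sqrt n\,(1+2q^4)(1+q)^{n/q}.$$

The elements of $L$ within a panel are at most $2q^3$ in magnitude. Each row below the panel is a combination of the panel rows with coefficients at most one in magnitude. Hence $\|L\|\le2nq^4$. The result follows because $\log(1+n)\le(n/q)\log(1+q)$. ∎

For Gaussian elimination, no algebraic assumption is needed. A *rule with lookahead $q$* selects the $k$th pivot row as an arbitrary deterministic function of the first $k+q-1$ columns of the matrix. Columns are not interchanged. Partial pivoting has lookahead one, and a rule that works on panels of $q$ columns has lookahead $q$.

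The growth factor is the largest magnitude in any reduced matrix divided by the largest magnitude in the original matrix. It is infinite if a pivot is zero. Let $G(n,q)$ be the infimum, over all rules with lookahead $q$, of the worst growth factor on nonsingular matrices of order $n$.

**Theorem 3.4.** *There is an absolute constant $c''>0$ such that, for $n\ge2$ and $1\le q\le n$,*
$$c''\,\frac nq\log\Big(2+\frac q{\log n}\Big)\ \le\ \log G(n,q)\ \le\ 4\,\frac nq\log(1+q).$$
*The lower bound holds even if only orthogonal matrices are allowed.*

**Proof.** Assume first that $n\ge n_0$ and $q\le cn$. Take the scheme of Lemma 2.4 with $M=nK$ and $\mathbb F=\mathbb Q$. Present its columns to the rule one at a time, after Gram–Schmidt orthonormalization. This is possible because column $j$ depends only on the first $j-q$ pivots, which depend only on the first $j-1$ columns. Complete these $r$ columns to an orthogonal matrix $Q$.

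The first $r$ pivots chosen for $Q$ form a sequence $\pi$ with $\|W_k(\pi)\|>nK$ for some $k\le r$. With the pivot rows listed first, the reduced matrix after step $k$ consists of the last $n-k$ columns of $(-W_k(\pi)\ \ I)\,Q$. The other columns of this product vanish, so the reduced matrix has norm at least $\|W_k(\pi)\|$. It therefore has an element larger than $K$ in magnitude, whereas the elements of $Q$ are at most one.

For the remaining values of $n$ and $q$, we have $\gamma(n,q)=O(\log n)$. Here we use an observation of Higham and Higham [HH89]. The orthogonal matrix of the discrete sine transform has elements at most $\sqrt{2/(n+1)}$ in magnitude. For any row order, its last pivot is the reciprocal of one of these elements. Hence $G(n,q)\ge(n+1)/2$, which completes the lower bound.

For the upper bound, we use panels as in [KDGG13]. In each panel of reduced columns, select the rows $T$ whose determinant has largest magnitude, and order them by Lemma A.1. Let $\mu$ be the largest magnitude in the reduced matrix at the start of the panel.

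By Cramer's rule, each other row is a combination of the rows in $T$, with coefficients at most one in magnitude, plus a remainder that vanishes on the panel. The remainder is the reduced row at the end of the panel, and its elements are at most $(1+q)\mu$.

During the panel, the elements in the rows of $T$ are at most $(1+q^2)\mu$. All elements are therefore at most
$$q(1+q^2)\mu+(1+q)\mu\le(1+q)^3\mu .$$
It follows that $G(n,q)\le(1+q)^{n/q+3}$, as required. ∎

## 4. Discussion

The results identify what must be given up to obtain a polynomial guarantee without a search of large depth. One possibility is to withdraw pivots, as in the strong rank-revealing factorization of Gu and Eisenstat [GE96]. Another is to randomize. Applied to a whole matrix, Lemma A.1 gives a randomized rule with lookahead one whose growth factor is at most $1+\sqrt n\max_k\|W_k\|_F$. Its expected growth factor on any fixed nonsingular matrix is therefore at most $1+n^2$. By Theorem 3.4, every deterministic rule with the same information has exponential growth. We make no claim about the cost of this randomized rule.

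The bounds are worst-case statements, and the constant $c$ given by the proof is very small. The symmetric matrices of Theorem 3.1 are strongly graded, and we have not bounded their condition numbers. Some ill-conditioning is unavoidable, since $\kappa(L)\le\kappa(H)$ for positive-definite $H$. The matrices of Theorem 3.4, in contrast, are orthogonal.

Theorem 3.1(b) applies to every choice of pivots covered by its assumptions, but it concerns the particular direction defined in [FGM93]. It does not exclude the recovery of a better direction by further computation. Finally, when $q$ is unbounded but smaller than $\log^2n$, the upper and lower exponents may differ by a factor $O(\log\log n)$. We have not closed this gap.

## 5. Summary

Every deterministic strategy of bounded depth that never withdraws a pivot produces an exponentially ill-conditioned Cholesky factor on some positive-definite matrix. For $\log^2n\le q\le cn$, the best worst-case condition number at depth $q$ is $q^{\Theta(n/q)}$. The same formula gives the best worst-case growth factor for deterministic row pivoting with lookahead $q$.

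In exact rational arithmetic, a deterministic strategy of this kind with a polynomial guarantee on $\kappa(L)$ requires $\Omega(n^\omega)$ operations to choose its pivots, even when the elimination itself is free.

## A. Orderings within a panel

The existence of a row order with polynomial growth is due to Shah and Urschel [SU26]. We derive the form needed here from a theorem of Lyons, and claim no novelty for it.

**Lemma A.1.** *Let $V$ be nonsingular of order $b$. There is a random order of its rows, with nonzero pivots, for which $\mathrm E\|W_k\|_F^2\le k(b-k)$ for all $k$. The distribution of the $k$th pivot depends only on the earlier pivots and the first $k$ columns. In particular, some order has $\|W_k\|_F^2\le b^3/6$ for all $k$.*

**Proof.** For $|X|=k$, let the probability $P_k(X)$ be proportional to the square of the minor in rows $X$ and the first $k$ columns. This is the determinantal measure associated with the span of these columns. Lyons [Lyo03, Theorem 6.2] shows that the determinantal measure of a subspace is stochastically dominated by that of any larger subspace. By Strassen's theorem [Str65], there is a coupling of $P_{k-1}$ and $P_k$ in which the first set is contained in the second.

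Generate the sets successively from these couplings. By Cramer's rule, the square of an element of $W_k$ has the form $P_k(X-i+j)/P_k(X)$. Hence
$$\mathrm E\|W_k\|_F^2\le\sum_X\ \sum_{i\in X,\ j\notin X}P_k(X-i+j)=k(b-k).$$
The sum of these bounds over $k$ is less than $b^3/6$. ∎

**Lemma A.2.** *A positive-definite matrix $H$ of order $b$ has a pivot order for which the matrices (2.2) satisfy $\|W_k\|\le2b^3$ for $1\le k<b$.*

**Proof.** Apply Lemma A.1 to the orthogonal matrix of eigenvectors, arranged by decreasing eigenvalue. Let $Q$ consist of its first $k$ columns, with pivot rows $Q_1$ and other rows $Q_2$. Put
$$\bar Y=\begin{pmatrix}-(Q_2Q_1^{-1})^T\\ I\end{pmatrix},\qquad \alpha=\|\bar Y\|=\|Q_1^{-1}\|.$$
Then $Q^T\bar Y=0$ and $1\le\alpha^2\le b^3$.

The minimizing property of the Schur complement gives $Y^THY\preceq\bar Y^TH\bar Y$. Therefore
$$\lambda_k\|Q^TY\|^2\le\|Y^THY\|\le\lambda_{k+1}\alpha^2,$$
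and so $\|Q^TY\|\le\alpha$. Since $Q_1^TW_k^T=Q_2^T-Q^TY$, we obtain $\|W_k\|\le\alpha(1+\alpha)\le2b^3$. ∎
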